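# The Breakdown Point of Convex M-Estimators for Robust PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many arbitrary outliers a convex M-estimator can tolerate while recovering a $d$-dimensional subspace of $\mathbb R^D$. The estimator may use any convex loss in $n$ variables and any rule for reading a subspace from its minimizer. Among rotation-equivariant estimators, the fraction $1/(d+1)$ is reached by REAPER, and for hyperplanes by the GMS estimator of Zhang and Lerman. We show that this fraction is exactly optimal until $n$ reaches $(1+o(1))D^4/24$, where an explicit semidefinite program achieves exact recovery with a constant fraction of outliers. Without equivariance, the optimal fraction for hyperplanes is $n^{1/4}/d$, up to logarithmic factors, when $d^2\lesssim n\le d^4$. Beyond this range it forms a staircase. For $n=d^\alpha$ and recovery to any small fixed accuracy, it tends to $1/3$ if $4<\alpha<8$, to $7/15$ if $8<\alpha<12$, and to $1/2$ if $\alpha>12$.

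## 1. Introduction

A small group of outliers can ruin a subspace fitted by least squares. A common remedy is to minimize a sum of more robust losses, one for each data point. Since subspaces do not form a convex set, the minimization is often moved to a larger convex parameter space. The Geometric Median Subspace (GMS) estimator of Zhang and Lerman (2014) solves

$$\min\sum_{i}\|Qx_i\|\quad\text{subject to}\quad Q=Q^T,\ \operatorname{tr}Q=1, \tag{1}$$

and returns the span of the bottom $d$ eigenvectors. One may restrict (1) to $Q\succeq0$. The REAPER estimator of Lerman et al. (2015) minimizes the same energy over $0\preceq Q\preceq I$ with $\operatorname{tr}Q=D-d$. The two coincide for hyperplanes.

Zhang and Lerman measure robustness by the largest fraction of outliers under which recovery remains exact. For a hyperplane with evenly spread inliers and arbitrary outliers, all of unit length, their Theorem 1 guarantees any fraction below $1/(1+\sqrt2\,d)$. Yet the subspace is identifiable up to the fraction $1/2$. One could try to close this gap with another loss, more variables, or a better rounding rule. We determine how much these changes can achieve together.

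### 1.1 Previous Work

Xu et al. (2012), Cherapanamjeri et al. (2017) and Maunu and Lerman (2019) give exact recovery with fractions of arbitrary outliers of order $1/d$, up to logarithms. Hardt and Moitra (2013) treat data in general position and prove a worst-case hardness result. Lerman and Zhang (2026) locate the phase transition of Tyler's estimator.

Constant fractions can be tolerated by algorithms that filter the data or certify their moments (Diakonikolas et al., 2016; Kothari et al., 2018; Bakshi and Kothari, 2021). These algorithms are not formulated as minimizations of a sum of convex losses. Their moment certificates inspire the estimator of §3.2.

Earlier negative results concern losses of a prescribed form. Affine equivariant M-estimators of scatter break down at fractions of order $1/D$ (Maronna, 1976; Dümbgen and Tyler, 2005). Compton and Schramm (2026) prove a barrier for convex functions of the residual in planted regression.

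Arbitrary convex losses are studied in the theory of elicitation (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). We borrow its observation that a minimizer is unchanged when $n$ expectations are preserved. We combine it with the hidden directions and quadrature rules of Diakonikolas et al. (2017) and the optimal designs of Kiefer and Wolfowitz (1960). One of our constructions grows a subspace from conditional moments, as Diakonikolas et al. (2025) do for multi-index models.

### 1.2 This Work

Our contributions are as follows.

1. We show that no equivariant convex M-estimator with fewer than $(1-o(1))D^4/24$ variables improves on the fraction $1/(d+1)$ of REAPER and, for hyperplanes, of GMS.
2. We give an equivariant estimator with $(1+o(1))D^4/24$ variables that recovers the subspace exactly under a constant fraction of outliers.
3. We bound the breakdown point of every convex M-estimator in terms of $n$, and match the bound for hyperplanes up to logarithms. In particular, $O(d^2)$ variables can tolerate nearly $d^{-1/2}$, but only by giving up rotational symmetry.
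4. We find the limiting breakdown point for near recovery of hyperplanes with $d^\alpha$ variables, for every $\alpha\notin\{4,8,12\}$.

The negative results are unconditional and place no restriction on running time.

### 1.3 Structure of This Paper

In §2 we formulate the problem and state the theorems. In §3 we describe the three mechanisms behind them. The proofs appear in §4, and §5 lists what remains open.

## 2. Limits of Exact and Near Subspace Recovery

We define the class of estimators in §2.1. We treat equivariant estimators in §2.2 and general ones in §2.3 and §2.4.

### 2.1 Problem Formulation

Throughout, $2\le d<D$. We write $\mathbb S$ for the unit sphere of $\mathbb R^D$, $\mathrm G(D,d)$ for the Grassmannian, $P_L$ for the orthogonal projector onto $L$, and $\sigma_L$ for the uniform probability measure on $L\cap\mathbb S$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The data distribution is

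$$\mu=(1-\epsilon)\sigma_L+\epsilon\nu, \tag{2}$$

where $L\in\mathrm G(D,d)$ and $\nu$ is any probability measure on $\mathbb S$.

A *convex M-estimator with $n$ variables* consists of:

- a compact convex set $\Theta\subset\mathbb R^n$;
- a continuous loss $\rho:\Theta\times\mathbb S\to\mathbb R$ that is convex in its first argument;
- an arbitrary map $\psi:\Theta\to\mathrm G(D,d)$.

It minimizes $F_\mu(\theta)=\int\rho(\theta,x)\,d\mu(x)$ and returns $\psi(\theta)$. All three objects may depend on $D$, $d$ and $\epsilon$.

For $0\le\eta\le1/2$, the estimator *tolerates $\epsilon$ with accuracy $\eta$* if $\|P_{\psi(\theta)}-P_L\|\le\eta$ for every $\mu$ of the form (2) and every minimizer $\theta$ of $F_\mu$. The case $\eta=0$ is exact recovery. Since $\nu$ may contain inliers, tolerating $\epsilon$ implies tolerating every smaller fraction. We denote by $\epsilon^*_\eta(n)$ the supremum of the fractions tolerated with $n$ variables.

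The model describes the limit of infinitely many points, so the failures below are not caused by sampling error or badly spread inliers. As usual for breakdown points, the outliers may depend on the estimator.

### 2.2 Equivariant Estimators

An estimator is *equivariant* if $O(D)$ acts on $\mathbb R^n$ by a continuous orthogonal representation $\pi$ that preserves $\Theta$ and satisfies $\rho(\pi(R)\theta,Rx)=\rho(\theta,x)$. Both GMS and REAPER are equivariant.

**Theorem 1.**

(i) *REAPER tolerates every $\epsilon<1/(d+1)$ with exact recovery. So does GMS when $D=d+1$.*

(ii) *Suppose that an equivariant estimator has*
$$n<16\binom{\lfloor (D-1)/2\rfloor}{4}$$
*variables, or that its parameter is any finite list of tensors of order at most three. Then it does not tolerate $1/(d+1)$, even with accuracy $1/2$.*

(iii) *There is an equivariant estimator with $\binom{D+3}{4}+3\binom{D+1}{2}+1$ variables that tolerates $10^{-3}$ with exact recovery.*

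Both numbers of variables are $(1+o(1))D^4/24$ as $D\to\infty$. We have not optimized the constant $10^{-3}$.

Part (iii) also holds for finite data sets. Set $y=\sqrt d\,x$. Its proof allows $\sigma_L$ to be replaced by any probability measure $\mu_1$ on $L\cap\mathbb S$ such that

$$\Big\|\int yy^Td\mu_1-P_L\Big\|\le\frac1{16},\qquad \operatorname{Var}_{\mu_1}(y^TAy)\le\frac52\|A\|_F^2\ \text{ for all symmetric }A. \tag{3}$$

The uniform measure satisfies (3), because with $A_L=P_LAP_L$,

$$\operatorname{Var}_{\sigma_L}(y^TAy)=\frac{2d}{d+2}\Big(\|A_L\|_F^2-\frac{(\operatorname{tr}A_L)^2}{d}\Big). \tag{4}$$

So does, with high probability, the empirical measure of $Cd^2\log d$ uniform inliers. This follows from the matrix Chernoff inequality (Tropp, 2012), applied to the second moments of $y$ and of $\operatorname{vec}(yy^T-P_L)$.

### 2.3 General Estimators with at Most $d^4$ Variables

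Without symmetry, the jump in Theorem 1 becomes a gradual trade-off.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold.*

(i) *For all $D>d$, $n\ge2$ and $0\le\eta\le1/2$,*
$$\epsilon^*_\eta(n)\le C\,\frac{n^{1/4}\log n}{d}.$$

(ii) *If $D=d+1$ and $Cd^2\le n\le d^4$, then*
$$\epsilon^*_0(n)\ge c\,\frac{n^{1/4}}{d\log d}.$$

Thus a hyperplane, which has $d$ degrees of freedom, requires nearly $d^4$ variables if a constant fraction of outliers is to be tolerated.

### 2.4 General Estimators with More Variables

Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal under $N(0,1)$. Define

$$K_k(t)=\sum_{j=0}^{2k}h_j(t)^2,\qquad w_k=\frac1{K_k(0)}.$$

Then $w_0=1$, $w_1=2/3$, $w_2=8/15$ and $w_3=16/35$.

**Theorem 3.** *Fix an integer $k\ge0$.*

(i) *If $0<\alpha<4k+4$ and $0\le\eta\le1/2$, then for any $D=D(d)>d$,*
$$\limsup_{d\to\infty}\epsilon^*_\eta(\lfloor d^\alpha\rfloor)\le1-w_k.$$

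(ii) *Let $D=d+1$, $0<\eta\le 1/2$ and $0<\epsilon<\min(1-w_k,1/2)$. For all large $d$, some convex M-estimator with at most $C(k,\epsilon,\eta)\,d^{4k}$ variables tolerates $\epsilon$ with accuracy $\eta$.*

No estimator tolerates $1/2$, as an equal mixture of two hyperplanes with orthogonal normals shows. Theorems 2 and 3 therefore give Table 1.

| Exponent $\alpha$ | Optimal fraction as $d\to\infty$ | Attained with |
|---|---|---|
| $2<\alpha<4$ | $d^{\alpha/4-1+o(1)}$ | exact recovery |
| $4<\alpha<8$ | $1/3+o(1)$ | any fixed accuracy $\eta>0$ |
| $8<\alpha<12$ | $7/15+o(1)$ | any fixed accuracy $\eta>0$ |
| $\alpha>12$ | $1/2+o(1)$ | any fixed accuracy $\eta>0$ |

*Table 1: Hyperplane recovery by convex M-estimators with $d^\alpha$ variables.*

## 3. Understanding the Bounds

The negative results come from hiding a hyperplane (§3.1). Exact recovery comes from capping the GMS loss (§3.2). The plateaus of Table 1 are reached by merging several estimators into one (§3.3).

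### 3.1 Hiding a Hyperplane

Fix a $(d+1)$-dimensional subspace $E\subseteq\mathbb R^D$, and let $\sigma$ be the uniform measure on its unit sphere $S^d$. For $u\in S^d$, write $u^\perp$ for the orthogonal complement of $u$ in $E$.

A single parameter cannot serve many of these subspaces. Given $\theta$, choose $u_0\in S^d$ orthogonal to $\psi(\theta)$. Then $\|P_{\psi(\theta)}-P_{u^\perp}\|^2\ge1-(u^Tu_0)^2$, so Markov's inequality gives

$$\sigma\{u:\|P_{\psi(\theta)}-P_{u^\perp}\|\le1/2\}\le\frac{4}{3(d+1)}<\frac12. \tag{5}$$

For a probability measure $\xi$ on $[0,1]$, let $\mu_u$ be the law of $\pm tu+\sqrt{1-t^2}\,x'$. Here $t\sim\xi$, $x'\sim\sigma_{u^\perp}$ and the uniform sign are independent. The atom of $\xi$ at zero supplies the inliers.

We recall the Funk–Hecke and Laplace formulas (Atkinson and Han, 2012, Chapter 2). Every spherical harmonic $Y$ of degree $j$ satisfies $\int Y\,d\mu_u=\lambda_jY(u)$. For odd $j$ we have $\lambda_j=0$, and for even $j$,

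$$\lambda_j=\int g_j\,d\xi,\qquad g_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\zeta\big)^j,$$

where $\zeta$ is a coordinate of a uniform point of $S^{d-1}$. In particular, $g_2(t)=((d+1)t^2-1)/d$. The quantity in parentheses has squared modulus at most $\min(1,t^2+\zeta^2)$, and $\mathbb E\zeta^i\le(i/d)^{i/2}$ for even $i$. By Minkowski's inequality,

$$|g_j(t)|\le(t^2+i/d)^{i/2}\quad\text{for even }2\le i\le j. \tag{6}$$

We also use the following bound of Duoandikoetxea (1987), valid in every dimension:

$$\|Y\|_{L_q(\sigma)}\le q^{j/2}\|Y\|_{L_2(\sigma)}\quad\text{for }q\ge2. \tag{7}$$

**Proposition 4.** *Let $n\ge2$, $r=n+1$, $q=2\log r$, $0<p<1$ and $J\ge1$. Suppose that*

$$\Lambda:=6\sqrt r\sum_{0<j<J}q^{j/2}|\lambda_j|+2r\sup_{j\ge J}|\lambda_j|\le\frac p2.$$

*Then no convex M-estimator with $n$ variables tolerates $1-(1-p)\xi(\{0\})$ with accuracy $1/2$.*

The proof sets aside a mass $p$ of outliers and reweights it to cancel the remaining information about $u$. The best locations for these outliers depend on the minimizer, which in turn depends on them. A fixed point resolves this dependence.

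### 3.2 A Capped M-Estimator

Let $\Gamma(x)$ be a continuous symmetric $D\times D$ matrix function, whose average should approximate $P_{L^\perp}$. Let $\phi(x)$ be a continuous vector function, and let $\mathcal M$ be a closed convex cone of positive semidefinite matrices. With $y=\sqrt d\,x$ and $\beta=1/100$, define

$$\ell(Q,Z,x)=\|Z-\Gamma(x)\|_F^2+\beta\|Qy\|+\beta^2\|Q\|_F$$

and

$$\rho(\theta,x)=\big(\ell(Q,Z,x)-y^THy-\phi(x)^TM\phi(x)-\tau\big)_++(1-2\epsilon)\tau+2\operatorname{tr}H+\operatorname{tr}M. \tag{8}$$

The parameter is $\theta=(Q,Z,H,M,\tau)$, where $Q,Z,H$ are symmetric, $\tau\in\mathbb R$, and

$$Q\succeq Z-I/2,\qquad H\succeq0,\qquad M\in\mathcal M.$$

The output is $\ker Q$ whenever this space has dimension $d$. The first constraint replaces the trace constraint of (1). The terms in $H$ and $M$ let the estimator cancel the loss of concentrated outliers at a small price. The variable $\tau$ trims mass, as in Rockafellar and Uryasev (2000). For finite data and the cones used below, minimizing the sum of the losses (8) is a semidefinite program.

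Call a positive measure $\omega$ *light* if $\int\phi^TM\phi\,d\omega\le\operatorname{tr}M$ for all $M\in\mathcal M$.

**Proposition 5.** *Let $0<\epsilon\le10^{-3}$ and $\mu=(1-\epsilon)\mu_1+\epsilon\nu$, where $\mu_1$ is light and satisfies (3). Suppose that every light measure $\omega\le\mu$ of mass $1-2\epsilon$ satisfies*

$$\Big\|\frac1{1-2\epsilon}\int\Gamma\,d\omega-P_{L^\perp}\Big\|\le\frac15. \tag{9}$$

*Then $F_\mu$ has minimizers, they lie in a centered ball determined by $\Gamma$ and $\epsilon$, and all of them satisfy $\ker Q=L$.*

Intersecting the feasible set with this ball makes it compact. We will repeatedly use the fact that every positive measure $\omega\le\mu$ of mass $1-2\epsilon$ can be written as

$$\omega=\mu_1-\omega_-+\omega_+,\qquad 0\le\omega_-\le\mu_1,\quad 0\le\omega_+\le\omega, \tag{10}$$

where $\omega_-$ has mass at most $3\epsilon$ and $\omega_+$ has mass at most $\epsilon$.

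### 3.3 Merging Several Stages

A sequence of convex estimators, each depending on the earlier ones, can be approximated by a single convex estimator.

**Lemma 6.** *For $1\le j\le J$, let $\ell_j(z_1,\dots,z_j,x)$ be continuous, and uniformly strongly convex in $z_j\in\mathbb R^{n_j}$. Define successively*

$$z_j(\mu)=\operatorname*{argmin}_{z}\int\ell_j(z_1(\mu),\dots,z_{j-1}(\mu),z,x)\,d\mu(x).$$

*Then $z(\mu)=(z_1(\mu),\dots,z_J(\mu))$ is weakly continuous in $\mu$. For every $\kappa>0$ there is a convex M-estimator with $\sum_jn_j$ variables whose minimizer is within $\kappa$ of $z(\mu)$ for every $\mu$.*

## 4. Proofs of Theorems

We prove the statements in the order in which they appear. The proofs in §4.4–§4.6 do not use the theorems.

The negative results use the Moreau envelope

$$\rho_\kappa(\theta,x)=\min_{\theta'\in\Theta}\Big\{\rho(\theta',x)+\frac{\|\theta-\theta'\|^2}{2\kappa}\Big\}.$$

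It is convex and differentiable in $\theta$, and its gradient is jointly continuous. It inherits equivariance from $\rho$, and it converges to $\rho$ uniformly on $\Theta\times\mathbb S$ as $\kappa\to0$.

### 4.1 Proof of Theorem 1

**Part (i).** Relative to $L\oplus L^\perp$, a feasible matrix has the form

$$Q=\begin{pmatrix}A&B^T\\B&I-A'\end{pmatrix},\qquad A,A'\succeq0,\quad\operatorname{tr}A=\operatorname{tr}A'=a.$$

Set $s=(a^2+\|B\|^2)^{1/2}$, which vanishes only at $Q=P_{L^\perp}$. For unit $x\in L$ we have $\|Ax\|\ge x^TAx$ and $\|Bx\|\ge\|B\|(v^Tx)^2$, where $v$ is a top right singular vector of $B$. Jensen's inequality gives $\int\|Qx\|\,d\sigma_L\ge s/d$. For any unit vector $x=(x_1,x_2)$,

$$\|Qx\|\ge\|x_2\|-\|B\|\|x_1\|-a\|x_2\|\ge\|P_{L^\perp}x\|-s.$$

Hence $F_\mu(Q)-F_\mu(P_{L^\perp})\ge((1-\epsilon)/d-\epsilon)s$. The coefficient of $s$ is positive when $\epsilon<1/(d+1)$.

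**Part (ii).** Let $R_t$ denote rotation by the angle $t$ in a fixed plane. We claim that $\pi(R_t)$ is a trigonometric polynomial of degree at most three. This is immediate for tensors of order at most three.

Under the other hypothesis, put $h=\lfloor(D-1)/2\rfloor$, so that $h\ge4$, and restrict $\pi$ to $SO(2h+1)$. All planar rotation groups are conjugate in $O(D)$. If the claim fails, the complexified representation therefore has a weight in $\mathbb Z^h$ whose first coordinate is at least four.

The weights are invariant under signed permutations. Moreover, if a weight $\lambda$ has positive inner product with a root $\gamma$, then $\lambda-\gamma$ is also a weight (Humphreys, 1972, §21.3). Subtracting roots $\pm e_i$ leads to the weight $4e_1$. Subtracting $e_1-e_2$, $e_1-e_3$ and $e_1-e_4$ then leads to $e_1+e_2+e_3+e_4$. This weight has $16\binom h4>n$ distinct signed permutations, a contradiction.

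Now let $\theta_\kappa$ minimize $\int\rho_\kappa(\cdot,x)\,d\sigma$ over $\Theta$. By averaging, we may assume that it is fixed by $O(E)$. The function $V(x)=\nabla_\theta\rho_\kappa(\theta_\kappa,x)$ then satisfies $V(Rx)=\pi(R)V(x)$ for $R\in O(E)$. Its coordinates thus have degree at most three along every great circle of $S^d$.

The continuous functions with this property form a closed rotation-invariant space. If one of them has a nonzero harmonic component of degree $j$, irreducibility puts every harmonic of degree $j$ in the space, including $\operatorname{Re}(x_1+\mathrm ix_2)^j$. So $V$ has components only in degrees $j\le3$.

Take $\xi=\frac d{d+1}\delta_0+\frac1{d+1}\delta_1$. Then $\lambda_1=\lambda_2=\lambda_3=0$, so $\int V\,d\mu_u=\int V\,d\sigma$ for every $u$. By convexity, $\theta_\kappa$ minimizes $\int\rho_\kappa\,d\mu_u$ for every $u$. A limit point of $\theta_\kappa$ as $\kappa\to0$ minimizes every $F_{\mu_u}$, and (5) completes the proof.

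**Part (iii).** In (8) take $\epsilon=10^{-3}$, $\Gamma(x)=I-yy^T$ and $\phi(x)=\frac12y\otimes y$. Let $\mathcal M$ consist of the positive semidefinite $D^2\times D^2$ matrices that are fully symmetric as tensors of order four. This estimator is equivariant and has the stated number of variables.

Put $S=\int yy^Td\mu_1$. Full symmetry gives

$$\operatorname{vec}(S)^TM\operatorname{vec}(S)=\operatorname{tr}(M(S\otimes S))\le\|S\|^2\operatorname{tr}M.$$

By (3), $\int\phi^TM\phi\,d\mu_1\le\frac14\big(\frac52+(\frac{17}{16})^2\big)\operatorname{tr}M\le\operatorname{tr}M$. Thus $\mu_1$ is light.

The choice $M=v^{\otimes4}$ shows that every light measure satisfies $\int(v^Ty)^4\le4$ for unit $v$. For $\omega$ as in Proposition 5, (10) and the Cauchy–Schwarz inequality give

$$\Big\|\int yy^Td\omega-P_L\Big\|\le\frac1{16}+2\sqrt{3\epsilon}<0.18.$$

The left side of (9) is therefore at most $(0.18+2\epsilon)/(1-2\epsilon)<1/5$, and Proposition 5 applies. ∎

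### 4.2 Proof of Theorem 2

**Part (i).** With $r$ and $q$ as in Proposition 4, define $s,p>0$ by

$$17s^2qr^{1/4}=\frac18,\qquad ps^2=\frac1{d+1}.$$

Then $p\le Cn^{1/4}(\log n)/d$, so we may assume that $p<1$.

Take $\xi=(1-p)\delta_0+p\delta_s$, for which $\lambda_2=0$. Since $8/d\le16ps^2$, inequality (6) gives $|\lambda_j|\le2p(17s^2)^{\min(j,8)/2}$ for even $j\ge4$. With $J=8$,

$$\Lambda\le2p\,(6\cdot8^{-2}+6\cdot8^{-3}+2\cdot8^{-4})<p/2.$$

Proposition 4 yields $\epsilon^*_\eta(n)\le1-(1-p)^2\le2p$.

**Part (ii).** We compress the second moments as in low-rank matrix sensing (Candès and Plan, 2011). Let $m=\lfloor\sqrt n/2\rfloor$ and $b=m/\binom{D+1}2$. The assumption on $n$ makes $m$ at least a large constant times $D$.

There is a linear map $\Phi$ from symmetric matrices to $\mathbb R^m$ with $\Phi\Phi^*=I$ such that $\|\Phi(I)\|^2\le2bD$ and

$$\big|b^{-1}\langle\Phi(uu^T),\Phi(vv^T)\rangle-(u^Tv)^2\big|\le\frac1{10}\quad\text{for all unit }u,v. \tag{11}$$

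To see this, project onto a uniformly random $m$-dimensional subspace. The bound on $\Phi(I)$ holds with probability at least $1/2$ by Markov's inequality. For each fixed $X$, the quantity $b^{-1}\|\Phi X\|^2$ is within a factor $1\pm1/20$ of $\|X\|_F^2$, except with probability $2e^{-cm}$ (Dasgupta and Gupta, 2003). Apply this to $uu^T\pm vv^T$ for $u,v$ in a $1/10$-net of size at most $21^D$. Polarization bounds the error in (11) by $1/20$ on the net. The error is a quadratic form in each of $u$ and $v$, so passing to the sphere costs a factor at most $(5/4)^2<2$.

In (8) take

$$z(x)=\Phi(I-yy^T),\qquad\Gamma=b^{-1}\Phi^*z,\qquad\phi=z/\sqrt{2+2b},$$

and let $\mathcal M$ be the full positive semidefinite cone. This uses $3\binom{D+1}2+\binom{m+1}2+1\le n$ variables.

Let $L=u^\perp$, let $e\in\mathbb R^m$ be a unit vector, and put $A=\Phi^*e$. Then $\|A\|_F=1$, $\|A\|\le\sqrt{2b}$ and $|\operatorname{tr}A|\le\sqrt{2bD}$. The function $f=e^Tz=\operatorname{tr}A-y^TAy$ has mean $u^TAu$ under $\sigma_L$. Also $\|A_L\|_F^2\ge1-4b$, $(\operatorname{tr}A_L)^2\le8bD$ and $b\ge2/(d+2)$. Formula (4) therefore gives

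$$2-Cb\le\int f^2d\sigma_L\le2+2b.$$

In particular, $\sigma_L$ is light.

Let $\omega$ be as in Proposition 5, and use (10). By (7), $\|f\|_{L_q(\sigma_L)}\le Cq$. Hölder's inequality with $q=\log(1/\epsilon)$ yields $\int f^2d\omega_-\le C\epsilon\log^2(1/\epsilon)$. Since $\omega$ is light,

$$\int f^2d\omega_+\le2+2b-\int f^2d\sigma_L+\int f^2d\omega_-\le Cb+C\epsilon\log^2(1/\epsilon).$$

Apply Cauchy–Schwarz to $\omega_\pm$ and maximize over $e$. This gives

$$\Big\|\frac1{1-2\epsilon}\int z\,d\omega-\Phi(uu^T)\Big\|\le C\big(\sqrt{\epsilon b}+\epsilon\log(1/\epsilon)\big).$$

By (11) and the bound $\|\Phi^*e\|\le\sqrt{2b}$, the left side of (9) is at most

$$\frac1{10}+C\sqrt\epsilon+\frac{C\epsilon\log(1/\epsilon)}{\sqrt b}.$$

Since $\sqrt b$ is of order $n^{1/4}/d$, this is at most $1/5$ for $\epsilon=cn^{1/4}/(d\log d)$ with $c$ small. Proposition 5 completes the proof. ∎

### 4.3 Proof of Theorem 3

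#### 4.3.1 Part (i)

Fix $0<w<w_k$. Define a linear functional on univariate polynomials by

$$\mathcal I_d(f)=\int f\big(\sqrt{d+1}\,u^Tx\big)\,d\sigma(x)-wf(0).$$

As $d\to\infty$, it converges to $\mathcal I(f)=\mathbb Ef(N(0,1))-wf(0)$.

If $\deg f\le2k+1$, then a Hermite expansion, Cauchy–Schwarz and $h_{2k+1}(0)=0$ give $f(0)^2\le w_k^{-1}\mathbb Ef(N(0,1))^2$. Hence $\mathcal I(fg)$ is an inner product on these polynomials, and so is $\mathcal I_d(fg)$ for large $d$.

Gaussian quadrature now gives a positive measure with $2k+2$ nodes that agrees with $\mathcal I_d$ up to degree $4k+3$. Its nodes are the eigenvalues of the form $\mathcal I_d(tfg)$ relative to this inner product, so they remain bounded as $d\to\infty$. Add the atom $w\delta_0$, and let $\xi$ be the image of the result under $t\mapsto|t|/\sqrt{d+1}$.

Then $\xi(\{0\})\ge w$, and $\lambda_j=0$ for $0<j<4k+4$. With $J=8k+8$, inequality (6) gives $|\lambda_j|\le(C/d)^{\min(j,J)/2}$ for $j>0$, where $C$ depends on $k$ and $w$. For $n=\lfloor d^\alpha\rfloor$ it follows that

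$$\Lambda=O\big(d^{\alpha/2-2k-2}(\log d)^{J/2}+d^{\alpha-4k-4}\big)\to0.$$

Apply Proposition 4 with $p$ fixed, and then let $p\to0$ and $w\to w_k$. ∎

#### 4.3.2 Part (ii)

We construct a bounded number of stages with $O(d^{4k})$ variables each and merge them by Lemma 6. Fix a small $\eta_0>0$, to be chosen at the end. Constants may depend on $k,\epsilon,\eta_0$, but not on $d$.

**Gaussian coordinates.** In this proof $y=\varrho x$, where $\varrho^2$ is an independent $\chi^2_d$ variable. A continuous loss in $y$ of polynomial growth becomes a continuous loss in $x$ after averaging over $\varrho$. We keep the symbol $\mu$ for the law of $y$. For $L=u^\perp$ we have $\mu\ge(1-\epsilon)\gamma_u$, where $\gamma_u=N(0,I-uu^T)$.

Let $\gamma=N(0,I)$ and $\langle f,g\rangle_{\mathcal H}=\int(fg+\nabla f^T\nabla g)\,d\gamma$. Applying $f(0)^2\le2\int_0^1(f^2+f'^2)\,dt$ on lines parallel to $u$ gives

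$$\|f\|_{L_2(\gamma_u)}\le C\|f\|_{\mathcal H}. \tag{12}$$

**States and function spaces.** A *state* is a matrix $0\preceq A\preceq I$ of rank at most $m$. Its *error* is $\operatorname{dist}(u,\ker(I-A))$. We start from $A=0$. The bound $m$ grows from stage to stage but does not depend on $d$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For parameters $R\ge1$ and $l$, let $\mathcal E_A$ be the span of the functions

$$\chi(\|Ay\|/R)\,p(Ay)\,q(y),\qquad\deg p\le l,\quad\deg q\le4k. \tag{13}$$

We need a short spanning list that varies continuously with $A$. Let $\mathcal P$ and $\mathcal Q$ be the two polynomial spaces in (13). For $W\in\mathrm G(D,m)$, the space $\mathcal P|_W\otimes\mathcal Q$ has dimension $N_0=\binom{m+l}{l}\binom{D+4k}{4k}$.

A generic list of $N=N_0+mD$ elements of $\mathcal P\otimes\mathcal Q$ restricts to a spanning list for every $W$. Indeed, pairs consisting of $W$ and a unit functional on $\mathcal P|_W\otimes\mathcal Q$ form a manifold of dimension less than $N$. The lists annihilated by a given pair have codimension $N$, so their union has measure zero.

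Fix such a list. Through (13) it defines linear surjections $z\mapsto f_{A,z}$ from $\mathbb R^N$ onto $\mathcal E_A$ that are continuous in $A$. By compactness of $\mathrm G(D,m)$, functions arising from a bounded subset of $\mathcal P\otimes\mathcal Q$ have representatives $z$ bounded uniformly in $A$.

**A test function.** Let $v$ be the projection of $u$ onto $\ker(I-A)$, and suppose that the error $s=\|u-v\|$ is at least $\eta_0$. Put

$$e=\frac{u-v}{s},\qquad t=e^Ty,\qquad a=-\frac{v^Ty}{s}=-\frac{v^TAy}{s}.$$

Then $e\perp v$, and $t=a$ on $L$. With $b_j=h_j/\sqrt{K_k}$, define

$$f^*(y)=\Big(\sum_{j=0}^{2k}b_j(a)h_j(t)\Big)^2-\sum_{j=0}^{2k}b_j(a)^2. \tag{14}$$

The last sum equals one. The identities $h_j'=\sqrt j\,h_{j-1}$ and $th_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ give $K_k'(t)=2t\sum_{i=1}^kh_{2i-1}(t)^2$. Hence $K_k$ is smallest at zero, and

$$1+f^*=K_k(a)\ge1/w_k\quad\text{on }L. \tag{15}$$

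By orthonormality, $f^*=\sum_{j=1}^{4k}c_j(a)h_j(t)$, where the $c_j$ are bounded rational functions and so have bounded derivatives. Put $g^*=f^*-\Delta f^*+y^T\nabla f^*$. Since $e\perp v$, the expansion of $g^*$ in $t$ also has no $h_0$ term. Both $\|1+f^*\|_{\mathcal H}$ and $\|g^*\|_{L_2(\gamma)}$ are at most a constant $C_1$ that does not depend on $m$. Integration by parts and the Gaussian Poincaré inequality along $e$ give

$$\langle T,f^*\rangle_{\mathcal H}=\int Tg^*d\gamma\le C_1\|e^T\nabla T\|_{L_2(\gamma)}\quad\text{for }T\in\mathcal E_A. \tag{16}$$

We can approximate $f^*$ in $\mathcal H$ by some $f\in\mathcal E_A$ with $f\ge-1$. Replace each $b_j$ in (14) by a polynomial that is $C^1$-close to it on $[-2R/\eta_0,2R/\eta_0]$, keeping the sum of squares at most one there. Then multiply by $\chi(\|Ay\|/R)$. The cutoff differs from one on a set of $\gamma$-measure at most $m/R^2$, and $f^*$ and $\nabla f^*$ have bounded fourth moments. So any prescribed error is achieved with $R$ and $l$ independent of $d$, $A$ and $u$.

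**One stage.** For $\delta,\kappa>0$, minimize

$$\|f_{A,z}\|_{\mathcal H}^2+\kappa\|z\|^2+\delta^{-1}\int(1-\delta f_{A,z})_+^2\,d\mu$$

over $z$. At the minimizer, write $T=f_{A,z}$ and $w=(1-\delta T)_+$. Comparison with $z=0$ gives

$$\|T\|_{\mathcal H}^2+\kappa\|z\|^2\le1/\delta,\qquad\int w^2d\mu\le1.$$

By (12), $\|w-1\|_{L_2(\gamma_u)}\le C\sqrt\delta$. Now differentiate in a direction $z'$ representing the above function $f$. Since $1+f\ge0$,

$$\begin{aligned}\langle T,f\rangle_{\mathcal H}+\kappa z^Tz'&=\int wf\,d\mu\ \ge\ (1-\epsilon)\int w(1+f)\,d\gamma_u-1\\&\ge(1-\epsilon)\int(1+f)\,d\gamma_u-1-C\sqrt\delta\,\|1+f\|_{\mathcal H}.\end{aligned}$$

Let $4c_0=(1-\epsilon)/w_k-1>0$. We choose the parameters in the following order.

1. Choose $\delta$, independently of $m$, so that $C\sqrt\delta\,(C_1+1)\le c_0$.
2. Choose $R$ and $l$ so that $\|f-f^*\|_{\mathcal H}\le1$, and so that replacing $f$ by $f^*$ in the inner product and the last integral costs at most $c_0$.
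3. Choose $\kappa$, which may depend on $d$, so that $|\kappa z^Tz'|\le\sqrt{\kappa/\delta}\,\|z'\|\le c_0$.

Then (15) gives $\langle T,f^*\rangle_{\mathcal H}\ge c_0$. By (16), the matrix $B=\delta\int\nabla T\,\nabla T^Td\gamma$ satisfies

$$\operatorname{tr}B\le1,\qquad e^TBe\ge c_*:=\delta c_0^2/C_1^2.$$

The constant $c_*$ is the same at every stage.

**Updating the state.** Put $\omega=(\eta_0c_*/8)^2$. Let $\varphi:[0,\infty)\to[0,1]$ be continuous, zero on $[0,\omega/2]$ and one on $[\omega,\infty)$. The next state is $A'=\varphi(A+B)$, which has rank at most $2(m+1)/\omega$. For nonoptimal values of $z$ we first divide $B$ by $\max(1,\operatorname{tr}B)$. Thus $A'$ is always a state and is continuous in $(A,z)$.

Let $\Pi$ be the spectral projector of $A+B$ for $[0,\omega)$. Since $A^2,B^2\preceq A+B$, both $\|\Pi A\|$ and $\|\Pi B\|$ are at most $\sqrt\omega$. The vector $v+B(u-v)$ is therefore within $2\sqrt\omega$ of $\ker(I-A')$. So the new error satisfies

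$$s'\le\|(I-B)(u-v)\|+2\sqrt\omega.$$

If $s\ge\eta_0$, then $s'\le s\sqrt{1-c_*}+2\sqrt\omega\le(1-c_*/4)s$. If $s<\eta_0$, then $s'\le2\eta_0$. After a bounded number of stages, there is thus a vector $v$ with $Av=v$, $\|v\|\le1$ and $\|u-v\|\le2\eta_0$.

**The last stage.** A quadratic loss computes the means of the spanning functions of $\mathcal E_A$. Here we choose $R$ so that $m/R^2\le\eta_0$. We choose $l$ so that $e^{-t^2/(2\eta_0)}$ is within $\eta_0$ of a polynomial of degree $l$ on $[-2R,2R]$.

Suppose that two distributions $\mu,\mu'$ of the form (2), with hyperplanes $L,L'$, give identical outputs at every stage. The means under $\mu$ and $\mu'$ of

$$\chi(\|Ay\|/R)\exp\big(-(v^Ty)^2/(2\eta_0)\big)$$

then differ by at most $2\eta_0$. The first mean is at least $(1-\epsilon)(1+4\eta_0)^{-1/2}-\eta_0$. The second is at most $\epsilon+(1+\|P_{L'}v\|^2/\eta_0)^{-1/2}$. Consequently,

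$$\|P_L-P_{L'}\|=\|P_{L'}u\|\le2\eta_0+\frac{\sqrt{\eta_0}}{1-2\epsilon-5\eta_0}.$$

Choose $\eta_0$ so small that the denominator is positive and the right side is at most $\eta/2$.

The pairs $(L,\mu)$ in (2) form a compact set, and the combined output $z(\mu)$ is continuous. Hence there is $\kappa'>0$ such that $\|z(\mu)-z(\mu')\|\le2\kappa'$ implies $\|P_L-P_{L'}\|\le\eta$. Apply Lemma 6 with error $\kappa'$. Define $\psi(\theta)$ as the hyperplane of any pair $(L',\mu')$ with $\|z(\mu')-\theta\|\le\kappa'$, and arbitrarily if there is none. This estimator has $O(d^{4k})$ variables and accuracy $\eta$. ∎

### 4.4 Proof of Proposition 4

Fix $\kappa>0$ and put $V_\theta(x)=(1,\nabla_\theta\rho_\kappa(\theta,x))\in\mathbb R^r$.

**Choosing the reserve of outliers.** Among the matrices

$$\Sigma=\frac12\int V_\theta V_\theta^T\,d(\sigma+\nu),\qquad\nu\text{ a probability measure on }S^d,$$

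let $\Sigma_\theta$ maximize $\log\det(\Sigma+\kappa I)$. It is unique by strict concavity. It is continuous in $\theta$ by uniqueness and weak compactness of the set of measures $\nu$. Define $g(\theta)\in\mathbb R^n$ by

$$(1,g(\theta))=(1-p)\int V_\theta\,d\sigma+p\,\Sigma_\theta e_1.$$

By Brouwer's theorem, the map $\theta\mapsto\operatorname{Proj}_\Theta(\theta-g(\theta))$ has a fixed point $\theta_\kappa$. It satisfies

$$g(\theta_\kappa)^T(\theta-\theta_\kappa)\ge0\quad\text{for all }\theta\in\Theta. \tag{17}$$

Write $V,\Sigma,g$ for the values at $\theta_\kappa$, and let $W=(\Sigma+\kappa I)^{-1}$. Moving an optimal $\nu$ toward $\delta_x$ cannot increase the determinant. Hence, for every $x\in S^d$,

$$V(x)^TWV(x)\le\int V^TWV\,d\nu\le2\operatorname{tr}(W\Sigma)\le2r. \tag{18}$$

By Carathéodory's theorem, $\Sigma$ is a convex combination $\sum_ia_iV(x_i)V(x_i)^T$ with at most $r^2$ terms.

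**The corrections are small.** Define

$$\Delta_u=\int V\,d(\mu_u-\sigma),\qquad c_i(u)=V(x_i)^TW\Delta_u.$$

Let $V_j$ be the harmonic component of $V$ of degree $j$. Then $\Delta_u=\sum_{j>0}\lambda_jV_j(u)$ in $L_2(\sigma)$.

Since $\int VV^Td\sigma\preceq2\Sigma$, inequality (18) gives $\|V(x_i)^TWV\|_{L_2(\sigma)}^2\le4r$. Bounding a maximum by an $\ell_q$ norm and using (7), we obtain

$$\int\max_i|V(x_i)^TWV_j|\,d\sigma\le r^{2/q}q^{j/2}\cdot2\sqrt r\le6\sqrt r\,q^{j/2}.$$

For the high degrees, Cauchy–Schwarz, Parseval's identity and (18) give

$$\int\max_i\Big|V(x_i)^TW\sum_{j\ge J}\lambda_jV_j\Big|\,d\sigma\le\sqrt{2r}\,\sup_{j\ge J}|\lambda_j|\,\Big(\int V^TWV\,d\sigma\Big)^{1/2}\le2r\sup_{j\ge J}|\lambda_j|.$$

Thus $\int\max_i|c_i|\,d\sigma\le\Lambda\le p/2$. The set $U_\kappa=\{u:\max_i|c_i(u)|\le p\}$ therefore has measure at least $1/2$.

**Cancellation.** For $u\in U_\kappa$, the measure

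$$\nu_{u,\kappa}=\sum_ia_i\big(p-(1-p)c_i(u)\big)\delta_{x_i}$$

is nonnegative. Since $\Sigma W=I-\kappa W$,

$$\int V\,d\big((1-p)\mu_u+\nu_{u,\kappa}\big)=(1,g)+(1-p)\kappa W\Delta_u.$$

By (18), the last term has norm at most $\sqrt\kappa\,\|W^{1/2}\Delta_u\|\le2\sqrt{2r\kappa}$. So $\nu_{u,\kappa}$ has mass $p+O(\sqrt\kappa)$. By (17) and convexity, $\theta_\kappa$ minimizes the integral of $\rho_\kappa$ against $(1-p)\mu_u+\nu_{u,\kappa}$ up to an error $O(\sqrt\kappa)$.

**The limit.** Choose a sequence $\kappa\to0$ along which $\theta_\kappa$ converges to some $\theta_*$. The set of $u$ that belong to infinitely many $U_\kappa$ has measure at least $1/2$. For each such $u$, a subsequence of $\nu_{u,\kappa}$ converges weakly to $p\nu_u$, where $\nu_u$ is a probability measure.

Since $\rho_\kappa\to\rho$ uniformly, the same $\theta_*$ minimizes $F_\mu$ for each of the distributions $\mu=(1-p)\mu_u+p\nu_u$. Each has the form (2) with $L=u^\perp$ and $1-\epsilon=(1-p)\xi(\{0\})$. By (5), the error of $\psi(\theta_*)$ exceeds $1/2$ for one of them. ∎

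### 4.5 Proof of Proposition 5

Put $a=1-2\epsilon$. We have $F_\mu(\theta)=\max_{0\le\omega\le\mu}\mathcal L(\theta,\omega)$, where

$$\mathcal L(\theta,\omega)=\int(\ell-y^THy-\phi^TM\phi-\tau)\,d\omega+a\tau+2\operatorname{tr}H+\operatorname{tr}M.$$

The choices $\omega=(1-\epsilon)\mu_1$ and $\omega=(1-3\epsilon)\mu_1$ show that

$$F_\mu(\theta)\ge(1-3\epsilon)\int\ell\,d\mu_1+\epsilon\big(|\tau|+2\operatorname{tr}H+\operatorname{tr}M\big).$$

The loss $\ell$ is coercive in $(Q,Z)$, and $F_\mu(0)\le\max_x\|\Gamma(x)\|_F^2$. Minimizers therefore exist and are uniformly bounded.

Fix a minimizer, with components $Q$ and $Z$. The densities $d\omega/d\mu$ form a weakly compact convex subset of $L_2(\mu)$. By the minimax theorem, there is an $\omega$ for which our minimizer also minimizes $\mathcal L(\cdot,\omega)$. Finiteness of this minimum forces $\omega$ to have mass $a$, to be light, and to satisfy $\int yy^Td\omega\preceq2I$. Moreover, with $\bar\Gamma=a^{-1}\int\Gamma\,d\omega$, the pair $(Q,Z)$ minimizes

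$$a\|Z-\bar\Gamma\|_F^2+\beta\mathcal N(Q),\qquad\mathcal N(Q)=\int\|Qy\|\,d\omega+a\beta\|Q\|_F,$$

subject to $Q\succeq Z-I/2$.

The norm $\mathcal N$ is at most $2\|\cdot\|_F$. Adding $\bar\Gamma-Z$ to both $Q$ and $Z$ preserves feasibility, so $\|Z-\bar\Gamma\|_F\le2\beta/a\le1/20$. Together with (9), this gives $\|Z-P_{L^\perp}\|\le1/4$.

Write $T=Z-I/2$ in blocks relative to $L\oplus L^\perp$. Then

$$T_{11}\preceq-I/4,\qquad T_{22}\succeq I/4,\qquad\|T_{12}\|\le1/4.$$

Hence $B=-T_{11}^{-1}T_{12}$ has norm at most one. Let $\Pi(v_1,v_2)=(Bv_2,v_2)$. The vector $\Pi v$ maximizes the quadratic form of $T$ over $v+L$, so $\Pi^TT\Pi\succeq T$. It follows that $Q'=\Pi^TQ\Pi$ is feasible. It vanishes on $L$, and its only nonzero block is

$$Q'_{22}=Q_{22}+B^TQ_{12}+Q_{21}B+B^TQ_{11}B.$$

With $R=QP_L$, we obtain $\|Q-Q'\|_F\le(\sqrt2+3)\|R\|_F\le5\|R\|_F$.

By (3), $\int\|Ry\|^2d\mu_1\ge\frac{15}{16}\|R\|_F^2$ and $\int\|Ry\|^4d\mu_1\le4\|R\|_F^4$. Hölder's inequality then gives $\int\|Ry\|\,d\mu_1\ge\frac25\|R\|_F$. Using (10), and Cauchy–Schwarz for $\omega_\pm$, we conclude that

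$$\mathcal N(Q)-\mathcal N(Q')\ge\Big(\frac25-\sqrt{6\epsilon}-5\sqrt{2\epsilon}-5\beta\Big)\|R\|_F.$$

The coefficient is positive for $\epsilon\le10^{-3}$, so minimality forces $R=0$. Finally, $Q_{22}\succeq T_{22}\succ0$, and therefore $\ker Q=L$. ∎

### 4.6 Proof of Lemma 6

If $\mu'\to\mu$ weakly, the energies of the successive stages converge locally uniformly. Strong convexity then gives $z(\mu')\to z(\mu)$. By compactness, each $z_j(\mu)$ lies in a ball $B_j$ that does not depend on $\mu$.

We construct a strongly convex loss by induction, starting from $\ell_1$. Suppose that $\rho$ is uniformly strongly convex on $\Theta=B_1\times\dots\times B_{j-1}$ and approximates the first $j-1$ stages as well as we wish. Let $\tilde\ell$ be a mollification of $\ell_j$ in all the $z$ variables. It retains strong convexity in $z_j$, and its second derivatives are bounded on $\Theta\times B_j\times\mathbb S$. Its Hessian is therefore at least $\operatorname{diag}(-CI,cI)$ for some $c,C>0$. Thus $\rho+t\tilde\ell$ is jointly strongly convex on $\Theta\times B_j$ for small $t>0$.

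As $t\to0$, the first $j-1$ blocks of its minimizer approach the minimizer for $\rho$, uniformly in $\mu$. Given these blocks, the last block minimizes $\int\tilde\ell\,d\mu$ over $B_j$. This function is uniformly close to the energy defining $z_j(\mu)$ when the earlier error, the mollification radius and $t$ are small. Strong convexity then makes the last block close to $z_j(\mu)$. ∎

## 5. Conclusion

For arbitrary outliers, GMS on hyperplanes and REAPER in general already have the best breakdown point available to equivariant convex losses on matrices. A dimension-free fraction requires nearly $d^4$ variables, whatever the loss and rounding rule. Exceeding $1/3$ by a fixed margin requires $d^{8-o(1)}$ variables, and exceeding $7/15$ by a fixed margin requires $d^{12-o(1)}$.

Three questions remain. First, the plateaus of Table 1 are attained here only for near recovery, by estimators that we do not claim are practical. For exact recovery the same negative results hold, but our dimension-free guarantee is only $10^{-3}$. Second, the two bounds of Theorem 2 differ by logarithmic factors. Third, the negative results hold in every codimension, whereas the matching constructions of Theorems 2 and 3 are for hyperplanes.

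## References

K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

A. Bakshi and P. K. Kothari. List-decodable subspace recovery: Dimension independent error in polynomial time. In *SODA*, 2021. arXiv:2002.05139.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory*, 57, 2011.

Y. Cherapanamjeri, P. Jain, and P. Netrapalli. Thresholding based outlier robust PCA. In *COLT*, 2017.

S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 22, 2003.

I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

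I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv preprint, 2025.

L. Dümbgen and D. E. Tyler. On the breakdown properties of some multivariate M-functionals. *Scand. J. Statist.*, 32, 2005.

J. Duoandikoetxea. Reverse Hölder inequalities for spherical harmonics. *Proc. Amer. Math. Soc.*, 101, 1987.

J. Finocchiaro, R. Frongillo, and B. Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.

M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013.

J. E. Humphreys. *Introduction to Lie Algebras and Representation Theory*. Springer, 1972.

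J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

P. K. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. In *STOC*, 2018.

G. Lerman, M. B. McCoy, J. A. Tropp, and T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.*, 15, 2015.

G. Lerman and T. Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

R. A. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

T. Maunu and G. Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275, 2019.

H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *J. Mach. Learn. Res.*, 17, 2016.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *J. Risk*, 2, 2000.

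J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via outlier pursuit. *IEEE Trans. Inform. Theory*, 58, 2012.

T. Zhang and G. Lerman. A novel M-estimator for robust PCA. *J. Mach. Learn. Res.*, 15, 2014. arXiv:1112.4863.
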